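# How short can the search phase be? Optimal learning rates and noisy-gradient algorithms in the spiked Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient dynamics that look for a signal in a high-dimensional landscape begin with a long search phase, for which d'Ascoli, Refinetti and Biroli recommend a large constant learning rate. We ask how short this phase can be made. We answer with exact constants for the spiked spherical Sherrington–Kirkpatrick model, with gradient noise $T$, fixed signal strength $\lambda>1$ and dimension $N\to\infty$. Among all polynomially bounded schedules, including cyclical and adaptive ones, the shortest search time is asymptotically $2T\log N/(\lambda-1/\lambda)^2$. It is attained by a constant rate that keeps the system above its glass transition. If $\lambda$ is unknown, the best deterministic schedule loses a worst-case factor $1.2277\ldots$, attained by an inverse square root decay that levels off at the transition. Finally, we find the shortest search time among all algorithms making $N^{o(1)}$ queries to the same noisy gradient. Scheduling comes within a factor $1+O(\lambda^{-4})$ of this limit for strong signals. At $\lambda=1+\delta$ it pays a prefactor of order $\delta^{-2}$, where order $\delta^{-1}\log^2(1/\delta)$ is necessary and sufficient.

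## Introduction

In their study of learning rate schedules in non-convex landscapes, d'Ascoli, Refinetti and Biroli [1] split the recovery of a signal into a *search* phase and a *convergence* phase. For the spiked Sherrington–Kirkpatrick (SK) model they find that, at constant rate $\eta_0$, the search lasts $\log N/(2\eta_0\kappa)$, where $\kappa$ is the spectral gap. A power-law decay only lengthens it, so they advise keeping the rate large and constant until the signal appears.

This formula decreases indefinitely with $\eta_0$, but a large rate also amplifies the gradient noise, which erases the overlap already gained. The search must therefore have a speed limit. What is it, and can it be improved by restarts, by feedback, or by a different use of the same gradients?

**Setup.** The signal $v$ is uniform on the unit sphere of $\mathbb R^N$. The loss on this sphere is $-\frac12x^\top Ax$, where
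$$A=J+\lambda vv^\top .$$
Here $J$ is an independent GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. We fix $\lambda>1$, so that $A$ has an outlier near $\mu=\lambda+1/\lambda$. The optimiser at position $x(t)$ receives the noisy gradient stream
$$dY=Ax\,dt+\sqrt{2T/N}\,dB, \tag{1}$$
where $B$ is a standard Brownian motion and $T>0$ is fixed. Langevin dynamics with learning rate $\eta$ start from an independent uniform point and follow
$$dx=\eta(t)\,(I-xx^\top)\,dY-\tfrac{N-1}{N}\,T\eta(t)^2\,x\,dt. \tag{2}$$
This is the model of [1, Sec. 3.1] with $\lambda=1/\Delta$, after rescaling $x$, $\eta$ and $T$. (In the units of [1] the exact outlier is $1+\Delta^2$, which we use in place of the value $1$ taken there.)

A schedule is *admissible* if it is progressively measurable and $0\le\eta\le N^K$ for some fixed $K$. It may depend on $N$, on the past of the trajectory, and even on $A$ and $v$. Some cap is needed, since otherwise an adaptive schedule could explore the whole sphere in arbitrarily little time.

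With $m(t)=\langle x(t),v\rangle$, define
$$t_{\rm cross}=\inf\{t:|m(t)|\ge1/\log N\},\qquad L=\tfrac12\log N .$$
The initial overlap is of order $e^{-L}$. We write "whp" for "with probability tending to one as $N\to\infty$". Limits in $\lambda$ are taken afterwards.

**Contributions.** We first show that the smallest crossover time over all admissible schedules is asymptotically $\tau_{\rm lr}TL$, where
$$\tau_{\rm lr}=\frac{4}{(\lambda-1/\lambda)^2}.$$
The optimal schedule is constant and essentially unique (Theorem 1). In this model, the advice of [1] thus holds against every admissible competitor, and we identify how large the rate should be.

That rate depends on $\lambda$. We next find the exact worst-case cost of fixing a deterministic schedule without knowing $\lambda$ (Theorem 2).

We then replace (2) by an arbitrary algorithm that reads (1) at $N^{o(1)}$ adaptively chosen points. We compute the optimal constant $\tau_{\rm opt}<\tau_{\rm lr}$, and give algorithms that approach it (Theorem 3).

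**Related work.** Langevin dynamics of the spherical SK model were solved in [2]. The spiked model has been studied at fixed temperature through mean-field limits [3, 4] and mixing times [5]. The growth rate at a given constant temperature follows from such classical calculations. What is new in Theorem 1 is the bound over all schedules.

Optimal control of learning rates goes back at least to [6], and has recently been developed for random feature and kernel models [7, 8]. When the dynamics close on one alignment variable, the optimum follows by completing a square [9]. Here the schedule also controls how $x$ is spread over the spectrum of $A$, and the greedy choice is not optimal.

For exact matrix-vector products, [10] proves logarithmic query lower bounds in the spiked Wigner model, and [11] bounds general first-order methods over a fixed number of steps. Analyses of noisy power methods [12, 13] require the perturbation to be small compared with the gap. Observation time in tensor PCA is considered in [14]. We know of no earlier exact constant for the noisy matrix problem, and the lower bounds for exact products do not capture the cost of the noise.

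Several tools are borrowed. The use of a geometric mean in Appendix A resembles the comparison of periodic and constant growth rates in [15]. Averaging over scales, as in Theorem 2, is familiar from online bidding [16]. Appendix B uses standard Gaussian conditioning [10, 17] and the easy half of Nehari's theorem [18]. A related Hardy space duality appears in the theory of Gaussian feedback capacity [19].

## 1 The speed-noise trade-off in the search phase

This section is informal and is not used in the proofs. The dynamics (2) run at the effective temperature $\theta=T\eta$. Let $m_1$ be the overlap with the top eigenvector of $A$, and let $E=x^\top Ax$. When $N^{-1/2}\ll|m_1|\ll1$,
$$T\,\frac{d}{dt}\log|m_1|\approx\theta(\mu-E)-\theta^2. \tag{3}$$

At constant $\theta\le1$ the system is glassy and $E\to2-\theta$. The right-hand side becomes $\theta(\mu-2)$, the linear law of [1]. At constant $\theta>1$ we have $E\to1/\theta$, and it becomes
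$$g(\theta)=\mu\theta-\theta^2-1=r-(\theta-\theta_\star)^2,\qquad \theta_\star=\frac\mu2,\quad r=\theta_\star^2-1=\frac1{\tau_{\rm lr}}. \tag{4}$$
Growth stops at $\theta=\lambda$, and the best constant is $\theta_\star>1$.

This does not settle the question, because $E$ reacts to the schedule with a delay. In the steady state at $\theta_\star$, slightly lowering the rate immediately decreases the loss *and* increases the growth rate (3). Conversely, a burst of high temperature resets $E$ to zero. A cyclical schedule might hope to profit from both effects.

## 2 Optimal schedules in the spiked SK model

### 2.1 Known signal strength

**Theorem 1.** *Fix $\lambda>1$, $T>0$ and $\epsilon>0$, and let $\eta_\star=(\lambda+1/\lambda)/(2T)$.*

*(a) Every admissible schedule has $t_{\rm cross}\ge(1-\epsilon)\tau_{\rm lr}TL$ whp.*

*(b) The constant schedule $\eta_\star$ has $t_{\rm cross}\le(1+\epsilon)\tau_{\rm lr}TL$ whp.*

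*(c) Suppose an admissible schedule has $t_{\rm cross}/(TL)\to\tau_{\rm lr}$ in probability. Then the fraction of $[0,t_{\rm cross}]$ during which $|\eta/\eta_\star-1|>\epsilon$ tends to zero in probability.*

**Measuring progress.** The proof, in Appendix A, divides a regularised squared overlap by a weighted geometric mean of the masses of $x$ in the spectral bands of $A$. Cooling empties the lower bands and heating refills them, so the ratio accounts for the delayed effects of a change of rate. The variable $E$ then cancels. With the right weights, time spent at rate $\eta$ counts with efficiency at most $\big(1-(\eta/\eta_\star-1)^2\big)_+$, whatever the past.

### 2.2 Unknown signal strength

Let $y_\star=3.5128\ldots$ be the root larger than $1$ of $y-1=2\log y$, and set
$$C_\star=\frac{y_\star^2}{4(y_\star-1)}=1.2277\ldots,\qquad b_\star=\frac1{y_\star-1}=0.3979\ldots$$

**Theorem 2.** *(a) For every fixed $\lambda>1$ and $\epsilon>0$, the schedule*
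$$\eta(t)=\frac1T\sqrt{1+\frac{b_\star TL}{\max(t,T)}} \tag{5}$$
*has $t_{\rm cross}\le(1+\epsilon)\,C_\star\tau_{\rm lr}TL$ whp.*

*(b) For every deterministic admissible schedule that does not depend on $\lambda$, and every $C<C_\star$, there is a $\lambda>1$ such that*
$$\limsup_{N\to\infty}\mathbb P\big(t_{\rm cross}>C\tau_{\rm lr}TL\big)=1 .$$

Not knowing the signal strength thus costs at most $23\%$. The worst case comes from strong signals.

**Why an inverse square root.** A strong signal calls for a rate proportional to $\lambda$, and is found in a time proportional to $\lambda^{-2}$. If nothing has been found by time $t$, it is natural to try a rate proportional to $t^{-1/2}$. The same exponent arises in [1] by a different mechanism, the relaxation of the loss without a signal. Here the decay stops at the glass transition $T\eta=1$, which is the limit of $T\eta_\star$ as $\lambda\downarrow1$.

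## 3 Turning to general algorithms

A *query* holds a unit vector $x_k$ fixed for a duration $h_k>0$ and averages (1). Its answer is
$$y_k=Ax_k+\sqrt{2T/(Nh_k)}\;g_k,$$
with $g_k$ a fresh standard Gaussian vector. One may think of $h_k$ as a batch size and of time as a sample budget. An *algorithm* chooses each $(x_k,h_k)$ from the earlier answers and its own randomness. It may know $\lambda$ and $T$, and has unlimited memory and computing power. Its $t_{\rm cross}$ is the total duration spent before its first query with $|\langle x_k,v\rangle|\ge1/\log N$.

Define $c>0$ and $\tau_{\rm opt}$ by
$$\log\lambda=\frac2\pi\int_0^{\pi/2}\operatorname{arsinh}\frac{1}{2\sqrt c\,\sin\varphi}\,d\varphi,\qquad 
\tau_{\rm opt}=\frac1\pi\int_0^\infty\left(\sqrt{1+\frac{4c}{1+\omega^2}}-1\right)d\omega. \tag{6}$$
The first integral decreases from $\infty$ to $0$ as $c$ grows, so $c$ is well defined.

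**Theorem 3.** *Fix $\lambda>1$, $T>0$ and $\epsilon>0$.*

*(a) Every algorithm making at most $N^{o(1)}$ queries has $t_{\rm cross}\ge(1-\epsilon)\tau_{\rm opt}TL$ whp.*

*(b) There is an algorithm making $O(\log N)$ queries with $t_{\rm cross}\le(1+\epsilon)\tau_{\rm opt}TL$ whp.*

**Optimal algorithm.** Part (b) uses a filtered Arnoldi iteration. It keeps an orthonormal family, queries a deterministic linear combination of its members, and appends the normalised new component of the answer. Each direction is measured over many queries, and its noise is averaged while the search advances.

**Comparison with scheduling.**

**Proposition 4.** *For every $\lambda>1$ we have $\tau_{\rm opt}<\tau_{\rm lr}$. As $\lambda\to\infty$,*
$$\tau_{\rm lr}/\tau_{\rm opt}=1+\lambda^{-4}+O(\lambda^{-6}).$$
*As $\delta=\lambda-1\downarrow0$,*
$$\tau_{\rm lr}\sim\frac1{\delta^2},\qquad \tau_{\rm opt}\sim\frac{2\log^2(1/\delta)}{\pi^2\,\delta}.$$

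For strong signals, a well-tuned constant rate leaves almost nothing to gain. Near the threshold the spectral gap is $\mu-2\sim\delta^2$, and every schedule pays its inverse. The square root acceleration of Lanczos' method survives the gradient noise, at the price of exactly two logarithms.

## Conclusion

In the spiked SK model, no admissible schedule searches faster, to leading order, than one constant rate above the glass transition. A single decaying schedule is within $23\%$ of it for every fixed $\lambda>1$. A large further gain is available only near the detection threshold, and it requires changing the algorithm.

The proofs use the fact that the loss is quadratic. For the spiked matrix-tensor model, also studied in [1], we do not know whether a time-dependent rate can shorten the search or lower the recovery threshold.

## A Dynamics under an arbitrary schedule

In both appendices time is measured in units of $T$. This amounts to taking $T=1$ and $\eta=\theta$.

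Let $a_1\ge\dots\ge a_N$ be the eigenvalues of $A$, with eigenvectors $u_i$, and let $\rho$ be the semicircle law on $[-2,2]$. We use the following limits in probability [20, 21]:

- The empirical spectral law tends to $\rho$, and $a_1\to\mu$, $a_2\to2$, $a_N\to-2$.
- The measure $\sum_i\langle u_i,v\rangle^2\delta_{a_i}$ tends to a law whose only atom is at $\mu$, with mass $1-\lambda^{-2}$. Hence $\langle u_1,v\rangle^2\to1-\lambda^{-2}$ and $\max_{i\ge2}\langle u_i,v\rangle^2\to0$.

In this appendix we condition on $(A,v)$ and, passing to subsequences, treat these limits as deterministic. For $\theta>1$ and $z=\theta+1/\theta$,
$$G(z):=\int\frac{\rho(da)}{z-a}=\frac1\theta,\qquad\int\frac{\rho(da)}{(z-a)^2}=\frac1{\theta^2-1}. \tag{A.1}$$
If $V$ is smooth and homogeneous of degree zero, then under (2) the process $V(x(t))$ has drift
$$\mathcal GV=\theta\,\langle Ax,\nabla V\rangle+\frac{\theta^2}N\Delta V$$
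and quadratic variation rate $2\theta^2|\nabla V|^2/N$. All derivatives are Euclidean.

### A.1 Bounding the growth of the overlap

**Lemma A.1.** *Let $\psi>0$ satisfy $\int\psi^2d\rho=1$, and put $D=\mu-\int a\,\psi(a)^2\rho(da)$ and $H=(\int\psi\,d\rho)^2$. Fix $0<\delta<H$, $\epsilon\in(0,1)$ and an admissible schedule, and let*
$$\Gamma(t)=\int_0^t\big((D+\delta)\theta-(H-\delta)\theta^2\big)_+\,ds .$$
*Then whp, $|m(t)|\le N^{-\epsilon/8}$ for all $t\le N$ such that $\Gamma(t)\le(1-\epsilon)L$.*

*Proof.* **The potential.** Partition $\mathbb R$ into finitely many intervals $I_j$ with $\rho_j=\rho(I_j)>0$, and let $\nu_j=\int_{I_j}\psi^2d\rho$. Let $n_j$ be the number of eigenvalues in $I_j$ and $a^-_j$ the smallest of them. Choose the partition so fine that, for large $N$,
$$\sum_j\nu_ja_j^-\ge\int a\psi^2d\rho-\delta/2 .$$
Write $M_j(x)=\sum_{a_i\in I_j}\langle u_i,x\rangle^2$.

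Let $\mu'=\mu+\delta/2$ and $Q=\int_0^\infty e^{s(A-\mu')}vv^\top e^{s(A-\mu')}ds$. Then $Q\succeq0$, $\operatorname{tr}Q=O(1)$, and
$$(\mu'-A)Q+Q(\mu'-A)=vv^\top. \tag{A.2}$$
With $\iota=(\log N)/N$, define
$$q(x)=x^\top Qx+\iota|x|^2,\qquad V=\tfrac12\log q-\tfrac12\sum_j\nu_j\log M_j .$$
The function $V$ is homogeneous of degree zero. On the sphere $M_j\le1$, so (A.2) gives
$$m^2=2\langle(\mu'-A)x,Qx\rangle=O\big(\sqrt{x^\top Qx}\big)=O(e^V). \tag{A.3}$$

**Its drift.** By (A.2) and $A\preceq\mu'$,
$$\langle Ax,\nabla V\rangle\le\mu'-\sum_j\nu_ja_j^-\le D+\delta .$$
Put $\Xi=\sum_j\nu_j\rho_j/M_j$. Since $\sum_jM_j=1$, two applications of Cauchy–Schwarz give
$$\Xi\ge\Big(\sum_j\sqrt{\nu_j\rho_j}\Big)^2\ge H .$$
Direct differentiation gives, uniformly on the sphere,
$$\frac{\Delta V}N\le\frac{\operatorname{tr}Q/N+\iota}{q}-\sum_j\nu_j\frac{n_j-2}{NM_j}\le\frac{2\iota}q-(1-o(1))\,\Xi,$$
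$$\frac{|\nabla V|^2}N\le\frac2N\Big(\frac{\|Q\|+\iota}q+\sum_j\frac{\nu_j^2}{M_j}\Big)=o(1)\,\Xi .$$

Let $V_0=\log\log N-L$. The arithmetic-geometric mean inequality gives $\Xi\ge(\min_j\rho_j)\,e^{2V}/q$. Hence $2\iota/q=o(1)\,\Xi$ wherever $V\ge V_0$. Elsewhere we use $2\iota/q\le2$. For every fixed $k>0$ and large $N$, it follows that
$$\mathcal Ge^{kV}\le k\,\dot\Gamma\,e^{kV}+2kN^{2K}e^{kV_0}.$$

**A maximal inequality.** On $[0,N]$ the process
$$e^{k(V-\Gamma)}+2kN^{2K}e^{kV_0}(N-t)$$
is therefore a nonnegative local supermartingale. Stop it when $V-\Gamma$ reaches $V_0+\epsilon L/4$. Until then $V$ is bounded above, so the $M_j$ stay away from zero and Itô's formula applies.

Initially $V\le V_0$ whp, because $x^\top Qx$ has mean $O(1/N)$ and $M_j\to\rho_j$. The probability of stopping is thus at most
$$o(1)+(1+2kN^{2K+1})N^{-k\epsilon/8},$$
which tends to zero if $k$ is large enough. If there is no stopping and $\Gamma(t)\le(1-\epsilon)L$, then $e^V\le N^{-3\epsilon/8}\log N$. Now apply (A.3). ∎

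### A.2 Solving the dynamics for slow schedules

**Lemma A.2.** *Let $\vartheta:[\sigma_0,\sigma_1]\to(1,\lambda)$ be $C^1$, with $\sigma_0\ge0$ and $\int_{\sigma_0}^{\sigma_1}g(\vartheta(\sigma))\,d\sigma>1$. If a deterministic admissible schedule equals $\vartheta(t/L)$ on $[\sigma_0L,\sigma_1L]$, then $t_{\rm cross}\le\sigma_1L$ whp.*

*Proof.* Let $z=\theta+1/\theta$, which stays bounded away from $2$. Let $\mathsf R$ equal $(z-A)^{-1}$ on $u_1^\perp$ and zero on $u_1$. Set
$$m_1=\langle u_1,x\rangle,\qquad\Psi=x^\top\mathsf Rx,\qquad w=m_1/\sqrt\Psi .$$
Fix a small $\zeta>0$, and let $t_\zeta$ be the first time from $\sigma_0L$ onwards at which $|m_1|\ge\zeta$. Until then, $\Psi$ and $|\nabla w|$ lie between positive constants.

Using $A\mathsf R=z\mathsf R-(I-u_1u_1^\top)$, we obtain $dw=\tilde g\,w\,dt+d\mathcal M$. Here $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle/dt\asymp1/N$, and
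$$\tilde g=\theta(a_1-z)+\frac\theta\Psi\Big(1-m_1^2-\frac\theta N\operatorname{tr}\mathsf R\Big)+O\big(N^{-1}+|\dot z|\big).$$
By (A.1), $\tilde g=g(\theta)+O(\zeta^2)+o(1)$. Since $g>0$ on $(1,\lambda)$, we can choose $\delta>0$, and then $\zeta$, so that
$$\tilde g\ge g(\theta)-\delta\ge\delta,\qquad\int_{\sigma_0}^{\sigma_1}(g(\vartheta)-\delta)\,d\sigma>1 .$$

The drift of $w^2$ is at least a constant times $1/N$. By optional stopping, whp $|w|\ge L^{1/4}N^{-1/2}$ first holds at a time $t_1=\sigma_0L+o(L)$. Afterwards, with $\mathcal E(t)=\exp\int_{t_1}^t\tilde g$,
$$w(t)=\mathcal E(t)\Big(w(t_1)+\int_{t_1}^t\mathcal E^{-1}d\mathcal M\Big).$$
The stochastic integral has total quadratic variation $O(1/N)$, so whp it stays below $|w(t_1)|/2$ in absolute value. If $t_\zeta>\sigma_1L$, this makes $|w(\sigma_1L)|$ diverge with $N$, which is impossible. Hence $t_\zeta\le\sigma_1L$ whp.

Finally, reversing the coordinate along any $u_i$ with $i\ge2$ preserves the law of the trajectory and does not change $t_\zeta$. At time $t_\zeta\wedge\sigma_1L$, the sum $\sum_{i\ge2}\langle u_i,v\rangle\langle u_i,x\rangle$ therefore has second moment at most $\max_{i\ge2}\langle u_i,v\rangle^2\to0$. So whp $|m(t_\zeta)|\ge\zeta\sqrt{1-\lambda^{-2}}-o(1)$. ∎

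### A.3 Proof of Theorem 1

Part (b) is Lemma A.2 with $\vartheta=\theta_\star$ and $\sigma_0=0$.

For (a) and (c), apply Lemma A.1 with $\psi(a)=\sqrt r/(z_\star-a)$, where $z_\star=\theta_\star+1/\theta_\star$. By (A.1),
$$\int\psi^2d\rho=1,\qquad\int a\psi^2d\rho=\frac2{\theta_\star},\qquad D=\frac{2r}{\theta_\star},\qquad H=\frac r{\theta_\star^2}.$$
For $\delta\le H/2$ we get, uniformly in $\theta\ge0$,
$$\dot\Gamma\le r-r\min\{1,(\theta/\theta_\star-1)^2\}+O(\delta).$$
For any $\epsilon'>0$, the lemma shows that whp either $t_{\rm cross}>N$ or
$$(r+O(\delta))\,t_{\rm cross}\ge(1-\epsilon')L+r\int_0^{t_{\rm cross}}\min\{1,(\theta/\theta_\star-1)^2\}\,dt .$$
Since $\delta$ and $\epsilon'$ are arbitrary, both claims follow. ∎

### A.4 Proof of Theorem 2

Differentiation shows that
$$\max_{y\ge1}\frac{y-1-\log y}{y^2}=\frac1{8C_\star},\quad\text{attained at }y_\star. \tag{A.4}$$

(a) Let $\vartheta(\sigma)=\sqrt{1+b_\star/\sigma}$. Since $\theta_\star=\sqrt{1+r}$ and $s\mapsto\sqrt{1+s^2}$ is 1-Lipschitz, (4) gives
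$$g(\vartheta(\sigma))\ge r-\big(\sqrt{b_\star/\sigma}-\sqrt r\big)^2=2\sqrt{b_\star r/\sigma}-b_\star/\sigma .$$
The right-hand side is positive for $\sigma>b_\star/(4r)$, so $\vartheta\in(1,\lambda)$ there. Its integral from $b_\star/(4r)$ to $C_\star/r$ is $2b_\star(y_\star-1-\log y_\star)=1$. Apply Lemma A.2 with $\sigma_1=(1+\epsilon)C_\star/r$ and $\sigma_0$ slightly above $b_\star/(4r)$.

(b) Fix $C'\in(C,C_\star)$. Use Lemma A.1 with $\psi=1$, so that $D=\mu$ and $H=1$, and write $M=(\mu+\delta)/(1-\delta)$. For $\delta$ small and $M_0$ large, we have $C\tau_{\rm lr}\le4C'/M^2$ whenever $M\ge M_0$. Then
$$\Gamma(C\tau_{\rm lr}L)\le I_N(M):=\int_0^{4C'L/M^2}(M\theta-\theta^2)_+\,dt .$$
By (A.4), $\int_0^{\bar M}(M\theta-\theta^2)_+\,dM/M\le\bar M^2/(8C_\star)$ for all $\theta,\bar M\ge0$. The schedule does not depend on $M$, so Fubini's theorem gives
$$\int_{M_0}^{M_1}I_N(M)\frac{dM}M\le\frac1{8C_\star}\int_0^{4C'L/M_0^2}\min\Big\{M_1^2,\frac{4C'L}t\Big\}dt=\frac{C'L}{C_\star}\Big(\frac12+\log\frac{M_1}{M_0}\Big).$$
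Take $M_1$ so large that this is less than $L\log(M_1/M_0)$. By Fatou's lemma, some $M\in[M_0,M_1]$ has $\liminf_NI_N(M)/L<1$. For the corresponding $\lambda$, Lemma A.1 gives $t_{\rm cross}>C\tau_{\rm lr}L$ whp along a subsequence. ∎

## B General noisy-gradient algorithms

### B.1 The optimal filter

With $c$ as in (6), define for $\operatorname{Re}s>-1$
$$F(s)=\sqrt c\,\exp\Big(-\frac2\pi\int_0^{\pi/2}\log\big(s+\sqrt{1+4c\sin^2\varphi}\big)\,d\varphi\Big).$$
Since $\int_0^{\pi/2}\log(2\sin\varphi)\,d\varphi=0$, the first equation in (6) says that $F(1)=1/\lambda$.

We use the classical formula
$$\frac2\pi\int_0^{\pi/2}\log(P\cos^2\varphi+P'\sin^2\varphi)\,d\varphi=2\log\frac{\sqrt P+\sqrt{P'}}2 .$$
With $P=1+\omega^2$ and $P'=P+4c$, it gives $|F(i\omega)|^2=(\sqrt{P'}-\sqrt P)/(\sqrt{P'}+\sqrt P)$. Hence $\sup_\omega|F(i\omega)|<1$, and
$$p(\omega):=\frac{|F(i\omega)|^2}{1-|F(i\omega)|^2}\quad\text{satisfies}\quad p(1+p)=\frac c{1+\omega^2},\qquad\frac1\pi\int_{\mathbb R}p\,d\omega=\tau_{\rm opt}. \tag{B.1}$$

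The function $-F'/F$ is completely monotone on $(0,\infty)$, and therefore so is $F$. Also $F(i\,\cdot)\in L^2$. By the theorems of Bernstein and Plancherel,
$$F(s)=\int_0^\infty f(y)e^{-sy}dy$$
for some nonnegative $f\in L^1\cap L^2$. Since $F(s)\sim\sqrt c/s$ as $s\to\infty$, this $f$ has positive mass in every neighbourhood of zero. A hat will denote the Laplace transform.

### B.2 Revealing the disorder

Let $e_1,e_2,\dots$ be orthonormal. Let $P_k$ project onto the first $k$ of them, and put
$$\Pi_k=I-P_k,\qquad w_k=\langle v,e_k\rangle,\qquad R_k=|P_kv| .$$
Suppose each $e_k$ is determined by $Je_1,\dots,Je_{k-1}$ and by variables independent of $J$. Conditionally on these, $\Pi_{k-1}J\Pi_{k-1}$ is still a GOE matrix on the range of $\Pi_{k-1}$, with the same variances. We may therefore generate the products as
$$\sqrt N\,Je_k=\Pi_k\gamma_k+\sqrt2\,\gamma_k'e_k+\sum_{i<k}\langle\gamma_i,e_k\rangle e_i. \tag{B.2}$$
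The vectors $\gamma_k$ and scalars $\gamma_k'$ are independent standard Gaussians. They are independent of $v$, of the query noises and of the algorithm's randomness.

### B.3 Proof of Theorem 3(a)

**Changing the prior.** It suffices to treat $v\sim\mathcal N(0,I/N)$, with overlaps measured against $v/|v|$. Indeed, for fixed $s>0$, the event $\big||v|^2-1\big|\le s/\sqrt N$ has probability bounded below. Conditionally on it, the law of $(v/|v|,A)$ is within total variation $\lambda s$ of the spherical model, because one $\mathcal N(0,2/N)$ coordinate of $A$ is shifted by at most $\lambda s/\sqrt N$. Letting $s\to0$, an event of vanishing probability under the Gaussian prior also has vanishing probability under the spherical one.

**An information inequality.** Pad the algorithm to exactly $n=N^{o(1)}$ queries. Obtain $e_1,\dots,e_n$ from them by Gram–Schmidt, adding an arbitrary new direction whenever a query lies in the previous span. Put $S_k=\frac12\sum_{j\le k}h_jx_jx_j^\top$ and
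$$\mathcal I_k=v^\top S_k(I+S_k)^{-1}v=\min_{y\in\mathbb R^N}\big(|v-y|^2+y^\top S_ky\big). \tag{B.3}$$

**Lemma B.1.** *Whp, simultaneously for all $0\le k<n$,*
$$R_{k+1}\le(\lambda+o(1))\sqrt{\mathcal I_k}+n\sqrt{(\log N)/N}.$$

*Proof.* The $N\times(2n+1)$ matrix
$$Z=(\sqrt Nv,\gamma_1,\dots,\gamma_n,g_1,\dots,g_n)$$
has independent standard Gaussian entries. By (B.2), $\sqrt N\,\Pi_ky_k=\Pi_kZb_k$. Here $b_k$ has entry $\lambda\langle v,x_k\rangle$ in the first position, $\langle x_k,e_i\rangle$ in the position of $\gamma_i$ for $i\le k$, and $\sqrt{2/h_k}$ in the position of $g_k$. Its other entries vanish.

Condition on the $\gamma_k'$ and on the algorithm's randomness. Reveal successively
$$Z^\top e_1,\ Zb_1,\ Z^\top e_2,\ Zb_2,\ \dots$$
Once $Z^\top e_k$ is revealed, $b_k$ and $P_ky_k$ are known. Once $Zb_k$ is revealed, so are $y_k$ and $e_{k+1}$. This is therefore a sequence of adaptive linear measurements of $Z$.

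Let $B_k$ project onto the span of $b_1,\dots,b_k$, with $B_0=0$. After $2k$ measurements, the block $\Pi_kZ(I-B_k)$ is conditionally standard Gaussian. Thus $\mathbb E|(I-B_k)Z^\top e_{k+1}|^2\le2n+1$. By Markov's inequality, whp for all $k<n$,
$$\|P_{k+1}Z(I-B_k)\|_F^2\le\sum_{j=1}^n|(I-B_{j-1})Z^\top e_j|^2\le n^2\log N .$$
With $b_0=(1,0,\dots,0)$, it follows that
$$\sqrt NR_{k+1}=|P_{k+1}Zb_0|\le\|Z\|\,|B_kb_0|+n\sqrt{\log N}.$$
Since $n=o(N)$, we have $\|Z\|=(1+o(1))\sqrt N$ whp.

Finally, let $X=(x_1,\dots,x_k)$ and $\beta=\lambda X^\top v$. The Gram matrix of $b_1,\dots,b_k$ is $\beta\beta^\top+X^\top X+\operatorname{diag}(2/h_j)$. Hence
$$|B_kb_0|^2\le\beta^\top\big(X^\top X+\operatorname{diag}(2/h_j)\big)^{-1}\beta=\lambda^2\mathcal I_k .\qquad∎$$

The rest of the argument is deterministic. It uses $\log R_k$ as a clock.

**A dual certificate.** Let $\varkappa(y)=\sqrt2e^{-y}\mathbf 1_{y\ge0}$ and $\phi=\varkappa-\lambda^{-1}f*\varkappa$. Then $\hat\varkappa(s)=\sqrt2/(1+s)$ and $\hat\phi=\hat\varkappa\,(1-F/\lambda)$. By Plancherel's theorem and (B.1),
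$$\frac1{\lambda^2}-\|\varkappa-\phi\|_2^2=\frac1{\lambda^2}\int_{\mathbb R}\frac{d\omega}{\pi(1+\omega^2)(1+p)}=\frac{\tau_{\rm opt}}{\lambda^2c}. \tag{B.4}$$

Define
$$\Omega(s)=\hat\varkappa(s)\Big(\frac1{\lambda F(-s)}-1\Big).$$
The pole at $s=-1$ cancels because $F(1)=1/\lambda$, and $1/F(-s)=O(1+|s|)$ for $\operatorname{Re}s\le0$. So $\Omega$ is bounded and analytic in the left half-plane. By the Paley–Wiener theorem, the Fourier multiplier $\Omega$ preserves the property of being supported in a half-line $(-\infty,a]$.

Let $\mathcal T$ be the Fourier multiplier $\hat\phi+\Omega$. For $\chi\in L^2$ supported in $(-\infty,a]$, we obtain
$$\mathcal T\chi=\phi*\chi\quad\text{a.e. on }(a,\infty). \tag{B.5}$$
On the imaginary axis, $\hat\phi+\Omega=\hat\varkappa\,(1-|F|^2)/(\lambda\bar F)$. By (B.1) this has constant modulus, and
$$\|\mathcal T\|^2=\frac2{\lambda^2c}. \tag{B.6}$$

**Embedding the queries.** Define a contraction $U:\mathbb R^N\to L^2(\mathbb R)$ by
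$$(Ue_j)(s)=\frac{\sqrt2\,e^s}{w_j}\,\mathbf 1\{R_{j-1}<e^s\le R_j\}\quad\text{if }w_j\ne0,$$
and by zero on the orthogonal complement of these $e_j$. The images are orthonormal because $R_j^2-R_{j-1}^2=w_j^2$. Moreover, $Ux_j$ is supported in $(-\infty,\log R_j]$.

Suppose $x_{k_*+1}$ is the first query with overlap at least $1/\log N$, so that $t_{\rm cross}=\sum_{j\le k_*}h_j$. Fix a small $\epsilon'>0$. For each $\ell\in[-(1-\epsilon')L,-\epsilon'L]$, there is a $k\le k_*$ with $R_k<e^\ell\le R_{k+1}$. Lemma B.1 gives
$$\mathcal I_k\ge e^{2\ell}(\lambda^{-2}-o(1)),$$
uniformly in $\ell$.

By the definition of $U$, we have $P_kv=e^\ell P_kU^*\varkappa(\ell-\cdot)$. Test (B.3) with
$$y=\Pi_kv+e^\ell P_kU^*\phi(\ell-\cdot).$$
Then $|v-y|\le e^\ell\|\varkappa-\phi\|_2$, and $\langle x_j,y\rangle=e^\ell(\phi*Ux_j)(\ell)$ for $j\le k$. For these $j$ we have $\ell>\log R_j$, so (B.5) applies. Thus, for almost every $\ell$ in the range,
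$$\lambda^{-2}-o(1)\le\|\varkappa-\phi\|_2^2+\frac12\sum_{j\le k_*}h_j\,|(\mathcal TUx_j)(\ell)|^2 .$$
Integrating over $\ell$ and using (B.4) and (B.6) gives
$$(1-2\epsilon')L\Big(\frac{\tau_{\rm opt}}{\lambda^2c}-o(1)\Big)\le\frac{t_{\rm cross}}{\lambda^2c}.$$
Since $\epsilon'$ is arbitrary, this proves (a). ∎

### B.4 Proof of Theorem 3(b)

**The algorithm.** We return to $|v|=1$. Let $\Theta$ be a deterministic lower triangular $n\times n$ matrix with positive diagonal and $\|\Theta\|<1$, where $n=O(\log N)$. Write the Cholesky factorisation $I-\Theta\Theta^\top=\Lambda\Lambda^\top$.

Start from a uniform unit vector $e_1$. At step $k$, form
$$\tilde x_k=\sum_{i\le k}(\Lambda^{-1}\Theta)_{ki}\,e_i$$
and query its direction for the duration $2|\tilde x_k|^2$. After rescaling, the answer is $\tilde y_k=A\tilde x_k+g_k/\sqrt N$. Set $e_{k+1}=\Pi_k\tilde y_k/|\Pi_k\tilde y_k|$. We also query each $e_k$ for a duration $1/N$ and ignore the answer, so that its overlap counts towards $t_{\rm cross}$.

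Up to $o(1)$, the total duration is
$$2\|\Lambda^{-1}\Theta\|_F^2=2\operatorname{tr}\Upsilon(\Theta^\top\Theta),\qquad\Upsilon(s)=\frac s{1-s}. \tag{B.7}$$

**Solving the dynamics.** Since $\Pi_k\tilde y_j=0$ for $j<k$, equation (B.2) gives
$$\Lambda_{kk}\Pi_k\tilde y_k=\Pi_k\sum_j\Lambda_{kj}\tilde y_j=\Pi_k\big(s_kv+\xi_k/\sqrt N\big),$$
where
$$s_k=\lambda\sum_i\Theta_{ki}w_i,\qquad\xi_k=\sum_i\Theta_{ki}\gamma_i+\sum_j\Lambda_{kj}g_j .$$
The $\xi_k$ are independent standard Gaussian vectors, because $\Theta\Theta^\top+\Lambda\Lambda^\top=I$. By induction, $e_k$ is a function of $v,e_1,\xi_1,\dots,\xi_{k-1}$. The variables $z_k=\langle\Pi_kv,\xi_k\rangle/|\Pi_kv|$ are therefore independent standard Gaussians, independent of $w_1$.

Whp, $|z_k|\le\sqrt{\log N}$ and $|\Pi_k\xi_k|^2/N=1+O(N^{-1/3})$ for all $k$. Also $|s_k|\le\lambda R_k$ and $|\Pi_kv|^2=1-R_k^2$. As long as $R_k$ is below a small constant, we obtain
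$$w_{k+1}=(1+\varepsilon_k)s_k+(1+\varepsilon_k')\frac{z_k}{\sqrt N},\qquad\varepsilon_k,\varepsilon_k'=O(R_k^2+N^{-1/3}). \tag{B.8}$$
We take $\Theta$ block diagonal, with two blocks.

**First block.** This is $\theta_0I$, of size $n_0=\lceil\sqrt{\log N}\rceil$, with a fixed $\theta_0\in(1/\lambda,1)$. Its duration is $o(L)$. Iterating (B.8) gives $R_k\le N^{-1/2+o(1)}$ on this block, and
$$\sqrt N\,w_{n_0+1}=(\lambda\theta_0)^{n_0}\sqrt N\,w_1+\sum_{k=1}^{n_0}(\lambda\theta_0)^{n_0-k}z_k+o(1).$$
The sum is Gaussian, with standard deviation much larger than $\log N$. So whp $|w_{n_0+1}|\ge N^{-1/2}\log N$. Replacing $v$ by $-v$ if necessary, we take $w_{n_0+1}>0$.

**Second block.** Fix $\alpha\in(0,1)$. Since $\lambda F(\alpha)>1$, we can choose $\lambda'<\lambda$ and a mesh $d>0$ with $\lambda'e^{-\alpha d}F(\alpha)>1$. Let $\chi_i=d^{-1/2}\mathbf 1_{[id,(i+1)d)}$. The block has size $n_1=\lceil L/(\alpha d)\rceil$ and entries $\langle\chi_i,f*\chi_j\rangle=f_{i-j}$, where
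$$f_j=\int_0^\infty f(y)\,(1-|y/d-j|)_+\,dy\ge0 .$$
It is lower triangular, has $f_0>0$, and has norm at most $\sup_\omega|F(i\omega)|<1$.

To bound its duration, let $\mathcal F$ be convolution by $f$, and regard the block as the compression of $\mathcal F$ to the span of the $\chi_i$. A unit right singular vector $\chi$ with singular value $\sigma$ satisfies $\sigma^2\le\langle\chi,\mathcal F^*\mathcal F\chi\rangle$. As $\Upsilon$ is increasing and convex, Jensen's inequality gives $\Upsilon(\sigma^2)\le\langle\chi,\Upsilon(\mathcal F^*\mathcal F)\chi\rangle$. The operator $\Upsilon(\mathcal F^*\mathcal F)$ is the multiplier $p$, and $|\hat\chi_i(i\omega)|^2\le d$. Taking the trace in (B.7), the duration is at most
$$2\sum_{j=1}^{n_1}\int p(\omega)\,|\hat\chi_j(i\omega)|^2\frac{d\omega}{2\pi}\le n_1d\,\tau_{\rm opt}=\frac{\tau_{\rm opt}}\alpha L+O(1). \tag{B.9}$$

It remains to show that the overlap grows. Linear interpolation overestimates the convex function $e^{-\alpha y}$, so $\sum_jf_je^{-\alpha dj}\ge F(\alpha)$. Hence, for some finite $q$,
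$$\lambda'\sum_{j<q}f_je^{-\alpha d(j+1)}\ge1 .$$
Define $W_1=1$ and $W_{j+1}=\lambda'\sum_{i\le j}f_{j-i}W_i$. All $W_j$ are positive, and induction starting from the first $q$ terms gives $W_j\ge c_0e^{\alpha dj}$ for a constant $c_0>0$.

Suppose that $R_k\le\zeta$ for all $k\le n$, where $\zeta$ is a small constant. We claim that $w_{n_0+j}\ge W_jw_{n_0+1}$ for $j\le n_1+1$. If this holds up to $j$, then
$$s_{n_0+j}\ge\frac\lambda{\lambda'}W_{j+1}w_{n_0+1}\ge c_0N^{-1/2}\log N .$$
The Gaussian term in (B.8) is then $o(s_{n_0+j})$. For small $\zeta$ we get $w_{n_0+j+1}\ge(\lambda'/\lambda)s_{n_0+j}$, which proves the claim.

At $j=n_1+1$ the claim gives an overlap of at least $c_0\log N>1$, which is impossible. So whp $R_k>\zeta$ for some $k\le n$, and some $|w_j|$ exceeds $\zeta/\sqrt n>1/\log N$. Taking $\alpha$ close to $1$ in (B.9) completes the proof. ∎

### B.5 Proof of Proposition 4

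**Strict inequality.** Let $F_{\rm lr}(s)=G(z_\star+rs/\theta_\star)$. It is analytic and bounded by $1/\theta_\star$ in the right half-plane, and $F_{\rm lr}(1)=G(\mu)=1/\lambda$. Taking imaginary parts in $G(z)+1/G(z)=z$ gives
$$p_{\rm lr}(\omega):=\frac{|F_{\rm lr}(i\omega)|^2}{1-|F_{\rm lr}(i\omega)|^2}=\int\frac{\rho(da)}{(z_\star-a)^2+(r\omega/\theta_\star)^2}.$$
Thus $\frac1\pi\int p_{\rm lr}=1/r=\tau_{\rm lr}$. Subharmonicity of $\log|F_{\rm lr}|$ yields
$$\int_{\mathbb R}\frac{\log(1+1/p_{\rm lr})}{\pi(1+\omega^2)}\,d\omega\le2\log\lambda .$$
For $p$ the same relation holds with equality, because $\log|F|$ is its own Poisson integral.

By (B.1), the function $q\mapsto q+\frac c{1+\omega^2}\log(1+1/q)$ has its unique minimum at $q=p(\omega)$. Integrating gives $\tau_{\rm lr}>\tau_{\rm opt}$ unless $p_{\rm lr}\equiv p$. To exclude this, continue both analytically in $\omega^2$ off the negative axis. Then $p$ is unbounded near $-1$, whereas $p_{\rm lr}$ is the Stieltjes transform of a compactly supported Hölder density and stays bounded.

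**Strong signals.** As $c\to0$, expanding $F(1)$ and (6) gives
$$\frac4{\lambda^2}=c-c^2+\tfrac{13}8c^3+O(c^4),\qquad\tau_{\rm opt}=c-\tfrac12c^2+\tfrac34c^3+O(c^4).$$
Eliminating $c$,
$$\tau_{\rm opt}=\frac4{\lambda^2}\Big(1+\frac2{\lambda^2}+\frac2{\lambda^4}+O(\lambda^{-6})\Big),\qquad\tau_{\rm lr}=\frac4{\lambda^2}\Big(1+\frac2{\lambda^2}+\frac3{\lambda^4}+O(\lambda^{-6})\Big).$$

**Weak signals.** As $c\to\infty$, split the two integrals in (6) at $\varphi=c^{-1/2}$ and $\omega=\sqrt c$ respectively. This gives
$$\log\lambda=\frac{\log c+O(1)}{2\pi\sqrt c},\qquad\tau_{\rm opt}=\frac{\sqrt c}\pi\big(\log c+O(1)\big).$$
Hence $\log c\sim2\log(1/\delta)$ and $\delta\,\tau_{\rm opt}\sim2\log^2(1/\delta)/\pi^2$. The relation $\tau_{\rm lr}\sim\delta^{-2}$ follows directly from its definition. ∎
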